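# Gradient Descent Learns Rules: Generalization of Knowledge Graph Representations on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for knowledge graph representation learning (KGRL) pay for every trainable entity embedding, so they are uninformative when each entity occurs in only a few triplets. We determine what gradient descent learns in this regime. Consider RESCAL, ComplEx or DistMult in dimension $d$, trained from random initialization for any fixed number of steps on any bounded-degree knowledge graph with $n$ entities. We prove that every score is within $O(\sqrt{\ln n/d}+\sqrt{d/n})$ of the output of a deterministic symbolic procedure that mines path rules and chains them into proofs. This procedure is sound and complete for a logic determined by the decoder. It eventually gives a positive score to exactly those triplets that the training graph entails in all groups (RESCAL), all abelian groups (ComplEx), or all groups of exponent two (DistMult). We then prove generalization bounds whose excess terms vanish with a constant number of triplets per entity. In particular, the trained model competes in Hits@1 with an oracle that knows the rules.

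## 1. Introduction

A knowledge graph records facts as triplets, such as (`Ann`, `Wife_Of`, `Bob`). Knowledge graph completion asks for the facts that are missing, such as (`Bob`, `Husband_Of`, `Ann`). KGRL methods assign a vector to each entity and an operator to each relation, and fit both by gradient descent [2, 3, 4].

Lee, Hwang and Whang [1] placed many of these methods in one framework, ReED, and derived PAC-Bayesian generalization bounds for it. When each of the $n$ entities has its own embedding, their bounds contain a factor of order $\sqrt{n/m}$, where $m$ is the number of training triplets. Real knowledge graphs often have only a few triplets per entity, and then this factor is not small. A sharper count of capacity cannot remove the problem. In Section 5 we exhibit two models with bounded norms that both fit the training set, of which only one generalizes.

Practitioners offer a different explanation: embeddings pick up patterns such as symmetry, inversion and composition. Decoders are routinely compared by the patterns they can *express* [5]. Whether training *finds* these patterns has been examined experimentally [6]. To our knowledge, no theorem shows that it does on sparse graphs.

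We answer this question for three semantic matching decoders of ReED. The training procedure receives no rules and no path features, and the model can have far more parameters than there are triplets. Our contributions are as follows.

- On every bounded-degree graph, gradient descent tracks an explicit symbolic recursion whenever $\ln n\ll d\ll n$ (Theorem 4.1). The step sizes need not be small.
- The symbolic score of a triplet is bounded above and below by products of the supports of the rules that prove it (Theorem 4.2).
- Each decoder is sound and complete for equational reasoning in a class of groups. For RESCAL, it is undecidable whether a triplet ever receives a positive symbolic score (Theorem 4.3).
- The trained model satisfies an oracle inequality against every system of equations between relation paths that its decoder admits (Theorem 4.5). On a natural family of graphs, it is asymptotically optimal among all learners (Corollary 4.6).

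## 2. Knowledge Graph Completion on Sparse Graphs

Let $\mathcal V$ be a set of $n\ge2$ entities, $\mathcal R$ a set of relations, and $\mathcal E\subseteq\mathcal V\times\mathcal R\times\mathcal V$ the set of true triplets. The learner sees a training set $\widehat{\mathcal E}\subset\mathcal E$. The other true triplets are *held out*. We evaluate a score function $f:\mathcal V\times\mathcal R\times\mathcal V\to\mathbb R$ in two ways.

- The classification loss $\mathcal L_\theta(f)$ is the fraction of held-out triplets with score at most $\theta$.
- The ranking loss $\mathcal L_{\rm rank}(f)$ is the fraction of held-out triplets $(h,r,t)$ for which some $(h,r,v)\notin\mathcal E$ has $f(h,r,v)\ge f(h,r,t)$. This is one minus filtered Hits@1 on tail queries, with ties counted as errors.

**Notation.** A *letter* is a symbol $r$ or $r^{-1}$ with $r\in\mathcal R$, and a *word* is a finite string of letters. Each training triplet $(h,r,t)$ gives two *arcs*, $(h,r,t)$ and $(t,r^{-1},h)$. A *walk* is a possibly empty sequence of consecutive arcs, and its *label* is the word that it spells. Walks and distances always refer to the training graph. Vectors are rows, and $\|\cdot\|$ is the Euclidean or spectral norm.

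## 3. A Symbolic Framework for Knowledge Graph Representation Learning

### 3.1. Semantic Matching Decoders and Their Training

Let $X\in\mathbb R^{n\times d}$ have the entity embeddings $x_v$ as its rows. We consider the score

$$f(h,r,t)=x_hU_rx_t^\top,$$

where each $U_r$ belongs to a matrix algebra $\mathcal A$ from Table 1. This is the semantic matching decoder of [1] with one-hot features, no encoder and a single output.

*Table 1. Each decoder is paired with a group $F$ generated by $\mathcal R$ and with a class of groups.*

| Decoder | Algebra $\mathcal A$ | Group $F$ | Class of groups |
|---|---|---|---|
| RESCAL [2] | all $d\times d$ matrices | free group on $\mathcal R$ | all groups |
| ComplEx [3] | block diagonal, with blocks $\left(\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right)$ | $\mathbb Z^{\mathcal R}$ | abelian groups |
| DistMult [4] | diagonal matrices | $(\mathbb Z/2)^{\mathcal R}$ | groups in which every square is trivial |

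The objective compares each training triplet with all of its tail and head corruptions:

$$J=\frac12\sum_{e=(h,r,t)\in\widehat{\mathcal E}}\left[\psi\Big(\frac1n\sum_{v}\ell\big(f(e)-f(h,r,v)\big)\Big)+\psi\Big(\frac1n\sum_{v}\ell\big(f(e)-f(v,r,t)\big)\Big)\right].$$

Taking $\psi(z)=z$ and $\ell(z)=\ln(1+e^{-z})$ gives the logistic ranking loss. Taking $\psi=\ln$ and $\ell(z)=e^{-z}$ gives the softmax cross-entropy loss of [7], up to an additive constant. We put

$$g(z)=-\psi'(\ell(z))\,\ell'(z).$$

In the two examples, $g(z)=1/(1+e^z)$ and $g(z)=1$, respectively.

**Definition 3.1 (Gradient Training).** Fix step sizes $\alpha>0$ and $\beta\ge0$, and a weight decay factor $\kappa\in(0,1]$. Let $X^0$ have independent $N(0,1/d)$ entries. Independently, draw each $U_r^0$ uniformly from the orthogonal matrices in $\mathcal A$. For $j=0,\dots,K-1$, set

$$X^{j+1}=\kappa X^j-\alpha\nabla_XJ,\qquad U_r^{j+1}=\kappa U_r^j-\beta\frac dn\nabla_{U_r}J.$$

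The second gradient is taken within $\mathcal A$, using the Frobenius inner product. Let $f^j$ be the score function after $j$ steps.

The factor $d/n$ puts the updates of entities and relations on the same scale.

### 3.2. Symbolic Training

Let $\mathbb R[F]$ be the set of finite formal sums $\sum_{\omega\in F}c_\omega\omega$, multiplied using the group law. The adjoint $*$ replaces each $\omega$ by $\omega^{-1}$. The inner product $\langle\cdot,\cdot\rangle$ is that of the coefficient vectors.

**Definition 3.2 (Symbolic Training).** We maintain an element $\rho_r^j\in\mathbb R[F]$ for each relation and an $n\times n$ matrix $G^j$ over $\mathbb R[F]$. Initially, $\rho_r^0=r$ and $G^0=I$. With $E_{ht}$ denoting a matrix unit, define

$$
\begin{aligned}
\bar f^j(h,r,t)&=\langle\rho_r^j,\,G^j[h,t]\rangle,\\
T^j&=\kappa I+\alpha\sum_{e=(h,r,t)\in\widehat{\mathcal E}}g(\bar f^j(e))\big(\rho_r^jE_{ht}+(\rho_r^j)^*E_{th}\big),\\
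G^{j+1}&=T^jG^jT^j,\\
\rho_r^{j+1}&=\kappa\rho_r^j+\frac\beta n\sum_{h,t:\,(h,r,t)\in\widehat{\mathcal E}}g(\bar f^j(h,r,t))\,G^j[h,t].
\end{aligned}
$$

This recursion involves neither randomness nor the dimension. The entry $G^j[h,t]$ is a weighted list of relation paths connecting $h$ to $t$. The element $\rho_r^j$ collects the paths that accompany $r$ anywhere in the training graph. The score measures the overlap of the two lists.

### 3.3. Expressing Inference Using Rules and Proofs

**Definition 3.3 (Rule and Support).** A *rule* $a\Leftarrow b$ has a letter $a$ as its head and a word $b$ as its body. Its *support* is

$$\sigma(a\Leftarrow b)=\frac1n\,\#\{\text{arcs }(u,a,v):\text{some walk from }u\text{ to }v\text{ has label }b\}.$$

Up to normalization, this is the statistic used in rule mining [8]. Note that $\sigma(a^{-1}\Leftarrow b^{-1})=\sigma(a\Leftarrow b)$.

**Definition 3.4 (Proof).** A *rewriting* replaces one occurrence of the head of a rule by its body. A *proof* of $(h,r,t)$ consists of a walk from $h$ to $t$, with label $w$, and a sequence of rewritings that turns $wr^{-1}$ into a word equal to $1$ in $F$.

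The *value* of the proof is the product of the supports of the rules used, with the empty product equal to one. Let $\mathrm{val}_{k,q}(h,r,t)$ be the largest value of a proof with at most $q$ rewritings whose walk and bodies all have length at most $k$. It is zero if no such proof exists.

For example, rewriting $r^{-1}$ as $w^{-1}$ is a proof of value $\sigma(r\Leftarrow w)$. Longer proofs can combine rules observed in different parts of the graph.

**Definition 3.5 (Entailment).** The training set *entails* $(h,r,t)$ if the following holds for every group in the decoder's class. Whenever entities and relations are assigned group elements so that $h'r'=t'$ for all $(h',r',t')\in\widehat{\mathcal E}$, we also have $hr=t$.

## 4. Generalization Bounds for Trained Decoders

We use the following assumptions. The third is needed only in Section 4.2.

- **A.1** Every entity occurs at most $\Delta$ times as a head or tail in $\mathcal E$.
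- **A.2** The functions $\ell:\mathbb R\to(0,\infty)$ and $\psi:(0,\infty)\to\mathbb R$ are twice continuously differentiable, with $\ell'<0<\psi'$.
- **A.3** Every entity occurs in $\mathcal E$. The training set is sampled uniformly without replacement, and $p_0\le|\widehat{\mathcal E}|/|\mathcal E|\le1-p_0$ for a constant $p_0>0$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\Delta,|\mathcal R|,K,\alpha,\beta,\kappa,\ell,\psi$ and $p_0$. For $\delta\in(0,1/2]$, set

$$\varepsilon=\sqrt{\frac{\ln(n/\delta)}{d}}+\sqrt{\frac dn}.$$

### 4.1. What Gradient Descent Computes

**Theorem 4.1 (Gradient Training Tracks Symbolic Training).** *Fix any training set, and suppose that $\varepsilon\le c$. With probability at least $1-\delta$ over the initialization,*

$$\max_{j\le K}\ \max_{h,r,t}\ \big|f^j(h,r,t)-\bar f^j(h,r,t)\big|\le C\varepsilon.$$

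*On the same event, $\|x_v^j\|\le C$ and $\|U_r^j\|\le C$ for all $v$, $r$ and $j\le K$.*

The two terms in $\varepsilon$ have different roles. When $d\gg\ln n$, the initial embeddings and their images under different relation paths are almost orthogonal, so they act as distinct symbols. When $d\ll n$, the identities of individual entities average out of the gradient of $U_r$. What remains is a combination of products of relation matrices, which applies equally to every entity. Appendix B contains the proof.

**Theorem 4.2 (Scores Are Values of Proofs).** *Let $\beta>0$. Every triplet $e=(h,r,t)$ satisfies the following.*

1. *$\bar f^K(e)\le C\,\mathrm{val}_{2K,Q}(e)$, where $Q=(2K+1)^{K+1}$.*
2. *$\bar f^K(e)\ge c\,\mathrm{val}_{k,q}(e)$ whenever $(q+1)(\lceil k/2\rceil+1)\le K$.*
3. *$\bar f^K(e)\ge c\,\sigma(r\Leftarrow w)$ whenever a walk from $h$ to $t$ of length at most $2K-2$ has label $w$.*

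By the third statement, two steps already suffice for symmetry, inversion and composition. By the second, further steps chain the learned rules. By the first, nothing else contributes to the score. Letting $K$ grow gives an exact description of what can be inferred.

**Theorem 4.3 (Soundness and Completeness).** *Let $\beta>0$, and fix any finite training graph and any triplet $e$.*

1. *If the training set entails $e$, then $\bar f^K(e)>0$ for all sufficiently large $K$.*
2. *Otherwise, $\bar f^K(e)=0$ for every $K$.*

*For RESCAL, it is undecidable which case holds, even for graphs with $\Delta=2$.*

Replacing a graph by disjoint copies of itself leaves the symbolic scores within each copy unchanged. Theorem 4.1 therefore shows that these scores are limits in probability of trained scores, as the number of copies grows with $\ln n\ll d\ll n$. Theorems 4.2 and 4.3 are proved in Appendix C.

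### 4.2. Generalization with a Constant Number of Triplets per Entity

Let $\mathcal L_{\rm far}$ be the fraction of held-out triplets whose endpoints are at distance greater than $2K-2$.

A system of equations between relation paths defines a quotient group $\Gamma$ of $F$. Symmetry is the equation $rr=1$, inversion is $r_1r_2=1$, and composition is $r_1r_2=r_3$. We compare the trained model with a reasoner that is given these equations.

**Definition 4.4 (Rule Oracle).** Given a query $(h,r,?)$, the *oracle for $\Gamma$* returns every entity reached from $h$ by a walk of length at most $2K$ whose label equals $r$ in $\Gamma$. It *succeeds* on a held-out triplet $(h,r,t)$ if it reaches $t$ by such a walk of length at most $2K-2$ and returns only true answers.

Let $\mathcal L_\Gamma$ be the fraction of held-out triplets on which the oracle fails. Let $\nu_\Gamma$ be the fraction of entities lying on a closed walk of length at most $2K+1$ whose label is nontrivial in $\Gamma$.

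Thus $\mathcal L_\Gamma$ accounts for rules that fail or do not apply, and $\nu_\Gamma$ accounts for short cycles that the rules do not explain.

**Theorem 4.5 (Generalization Bounds on Sparse Knowledge Graphs).** *Let $\beta>0$ and $\varepsilon\le c$. There is a constant $C_0$ such that the following statements hold with probability at least $1-\delta$ over the training set and the initialization.*

1. *For every threshold $\theta\ge C_0\varepsilon$,*
$$\mathcal L_\theta(f^K)\le\mathcal L_{\rm far}+C\theta.$$
*Moreover, at most $C$ of the head and tail corruptions of any triplet score above $\theta$.*

2. *Simultaneously for all quotients $\Gamma$ of $F$,*
$$\mathcal L_{\rm rank}(f^K)\le\mathcal L_\Gamma+C\left(\nu_\Gamma+\sqrt{\frac{\ln(n/\delta)}d}+\sqrt{\frac dn}\right).$$

The first bound holds on every graph satisfying the assumptions. It covers classification against uniformly corrupted negatives, whose acceptance rate is $O(1/n)$. The second concerns the harder task of also rejecting false candidates close to $h$. Its leading constant is one, and the learner is not told $\Gamma$.

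Call $\mathcal E$ *$\Gamma$-consistent* if it is a disjoint union of pieces, each consisting of a finite subset of $\Gamma$ and all triplets $(h,r,t)$ in that subset with $hr=t$.

**Corollary 4.6 (Optimality).** *Suppose that $\mathcal E$ is $\Gamma$-consistent for some quotient $\Gamma$ of $F$. On the event of Theorem 4.5,*

$$\mathcal L_{\rm rank}(f^K)\le\mathcal L_{\rm far}+C\varepsilon.$$

*Suppose also that each piece has at most $2K-1$ entities and that the entities are named uniformly at random. Then every learner that computes a score function from the training set has expected ranking loss at least $\mathbb E\,\mathcal L_{\rm far}-C/n$.*

Both results are proved in Appendix D. The constants grow rapidly with $K$, and we have not optimized them. For $\alpha=\beta=1/\Delta$ and fixed $K$, those in Theorems 4.1, 4.2 and 4.5 depend polynomially on $\Delta$ and $|\mathcal R|$ (Appendix A).

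## 5. Examples

**Fewer triplets than entities.** Let $\mathcal E$ consist of disjoint triangles $(h,r_1,v)$, $(v,r_2,t)$, $(h,r_3,t)$. Train RESCAL with cross-entropy, $\kappa=1$ and $K=2$. Write $\sigma=\sigma(r_3\Leftarrow r_1r_2)$.

The coefficient of $r_1r_2$ in $\rho_{r_3}^2$ is $\alpha^2\beta\sigma$. If only the last triplet of a triangle is held out, then $G^2[h,t]=(6\alpha^2+2\alpha^4)\,r_1r_2$. Hence

$$\bar f^2(h,r_3,t)=\alpha^4(6+2\alpha^2)\beta\sigma,$$

while all other tails have symbolic score zero. With 80% of the triplets observed, $\sigma\approx0.8^3/3$. For $\alpha=\beta=1$, the missing triplet then has symbolic score about $1.37$, although there are only $0.8n$ training triplets.

**Fitting without generalizing.** Freezing the relation matrices does not prevent the model from fitting its training set.

**Proposition 5.1.** *Let $\kappa=1$, $\beta\ge0$ and $\gamma>0$. If $K\ge\gamma/(2\alpha\min_{[0,\gamma]}g)$, then $\bar f^K(e)\ge\gamma$ for every training triplet $e$. If the decoder is RESCAL, $\beta=0$ and every relation is one-to-one, then all other triplets have symbolic score zero.*

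The first statement shows that a fixed number of steps suffices for any prescribed training score. Our results are therefore not confined to the start of training.

On a $\Gamma$-consistent graph, compare RESCAL trained with $\beta=0$ and with $\beta>0$. Both runs have bounded norms. Both separate each training triplet from almost all of its corruptions by $\gamma-C\varepsilon$. At $\theta=C_0\varepsilon$, the first has $\mathcal L_\theta=1$, while the second has $\mathcal L_\theta\le\mathcal L_{\rm far}+C\varepsilon$. No bound using only these shared properties can certify the second run.

**Systematic errors.** Theorem 4.2 also predicts false inferences.

- In ComplEx, a rule $r_3\Leftarrow r_1r_2$ also proves $r_3$ along walks labeled $r_2r_1$.
- In all three decoders, training triplets $(h,r,t)$, $(t,s,v)$ and $(t',s,v)$ give a proof of $(h,r,t')$ of value one, since $rss^{-1}=r$ in $F$. Such an analogy can outrank a true triplet whose proofs all need a rare rule.

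## 6. Related Work and Discussion

Besides [1], statistical guarantees for KGRL appear in [9, 10, 11], and robustness-based bounds for link prediction appear in [12]. These works control error through the complexity or robustness of a model class. They do not identify the solution that gradient descent selects. The tensor completion guarantees of [13] concern uniformly sampled entries and need a growing number of them per entity.

The closest work on the mechanism is that of Chen et al. [14], who observed that a gradient step on entity embeddings is a message-passing layer. Our matrix $T^j$ is a symbolic form of that layer. We also determine how the relation matrices evolve, and Proposition 5.1 shows why this matters. The closest work on the question is the experimental study of Douglas et al. [6], from which we take the idea of freezing the relations. Yang et al. [4] extracted rules from products of trained relation embeddings, and Cai [15] described KGRL models through group representations.

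Several ingredients of our proofs have earlier sources. The near-orthogonality of different words is a form of asymptotic freeness [16]. Balanced learning rates and deterministic limits of wide networks are studied in [17, 18]. Gradients built from nearly orthogonal embeddings are analyzed as associative memories in [19]. Completeness for RESCAL rests on van Kampen's lemma, and undecidability on the Novikov–Boone theorem [20].

## 7. Conclusion and Future Work

On sparse knowledge graphs, gradient descent makes semantic matching decoders mine path rules and combine them. The algebra of the relation matrices determines which deductions are made. This yields generalization guarantees in a regime where bounds based on capacity are uninformative.

Our results concern full-batch training for a fixed number of steps, with orthogonally initialized relation matrices. They are asymptotic and do not give numerical certificates for current benchmarks. Graphs with very large hubs, adaptive optimizers, translational distance decoders and trainable encoders remain open. It would be particularly useful to find a decoder whose training distinguishes a rule from its converse.

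## Appendix A. Basic Notation and Bounds

Write $[w]$ for the element of $F$ represented by a word $w$. The *length* of a group element is the length of a shortest word representing it. The *mass* of an element of $\mathbb R[F]$ is the sum of the absolute values of its coefficients. The adjoint of a matrix over $\mathbb R[F]$ is its transpose with $*$ applied to each entry.

Set $\Phi^0=I$ and $\Phi^j=T^0T^1\cdots T^{j-1}$. Every $T^j$ is self-adjoint, so

$$G^j=(\Phi^j)^*\Phi^j.$$

We expand $\Phi^j=\sum_\omega\Phi_\omega^j\,\omega$, where each $\Phi_\omega^j$ is a real $n\times n$ matrix.

**Lemma A.1.** *The following statements hold for $j\le K$.*

1. *All coefficients of $\rho_r^j$, $\Phi^j$ and $G^j$ are nonnegative, and only group elements of length at most $C$ occur.*
2. *Each $\rho_r^j$, and each row and column of $\Phi^j$ and $G^j$, has total mass at most $C$.*
3. *Every triplet $e$ satisfies $0\le\bar f^j(e)\le C$ and $c\le g(\bar f^j(e))\le C$.*
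4. *$\bar f^j(h,r,t)=0$ unless $h$ and $t$ are within distance $2j$.*

*Proof.* The first two statements hold at $j=0$. At any step they imply the third, because $g$ is continuous and positive. By A.1, $T^j$ then has nonnegative coefficients and bounded row and column masses. The update of $\rho_r^j$ sums at most $\Delta n$ elements of bounded mass and divides by $n$. Mass is submultiplicative and length is subadditive, so the first two statements hold at step $j+1$.

Finally, $T^j[u,v]=0$ unless $u$ and $v$ are equal or adjacent. Since $G^j$ is a product of $2j$ such matrices, the fourth statement follows. ∎

If $\alpha=\beta=1/\Delta$, the bounds in this lemma do not depend on $\Delta$ or $|\mathcal R|$. The other constants in the proofs of Theorems 4.1, 4.2 and 4.5 arise from boundedly many factors of $\Delta$ and $|\mathcal R|$, and from counts of words or walks of bounded length. This gives the polynomial dependence stated in Section 4.2.

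## Appendix B. Proof of Theorem 4.1

Write $Z=X^0$, with rows $z_v$. For each decoder, the assignment $r\mapsto U_r^0$ extends to a homomorphism $W$ from $F$ to the orthogonal matrices in $\mathcal A$. Extend $W$ linearly to $\mathbb R[F]$. It sends adjoints to transposes.

### B.1. Properties of the Initialization

We use two standard facts [21], each valid with probability at least $1-2e^{-s}$.

- (Hanson–Wright.) For a standard Gaussian vector $\xi$ and a fixed matrix $A$, we have $|\xi A\xi^\top-\operatorname{tr}A|\le C(\|A\|_F\sqrt s+\|A\|s)$.
- A uniform unit vector in a subspace of dimension $d'$ has inner product at most $C\sqrt{s/d'}$, in absolute value, with a fixed unit vector.

**Lemma B.1.** *Fix a constant $D$, and fix lists of at most $D$ matrices $B\in\mathbb R^{n\times n}$ and at most $D$ vectors $y\in\mathbb R^n$. Suppose that $\varepsilon\le c$. With probability at least $1-\delta$, the following bounds hold for all entities $u,v$, all $\omega$ of length at most $D$, and all listed $B$ and $y$:*

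$$\big|z_uW(\omega)z_v^\top-\mathbb 1[u=v,\ \omega=1]\big|\le C\varepsilon,\tag{1}$$

$$\Big\|\frac dnZ^\top BZ-\frac{\operatorname{tr}B}nI\Big\|\le C\varepsilon\|B\|,\tag{2}$$

$$\|yZ\|\le C\|y\|.\tag{3}$$

*Here the constants may also depend on $D$.*

*Proof.* Take $s$ to be a sufficiently large constant multiple of $\ln(n/\delta)$, so that we can afford a union bound over $Cn^2$ events of probability $Ce^{-s}$. The condition $\varepsilon\le c$ ensures that $s\le d\le n$.

*Proof of (3).* The vector $yZ$ has distribution $N(0,\|y\|^2I/d)$, so Hanson–Wright applies with $A=I$.

*Proof of (2).* For fixed unit vectors $\xi,\xi'\in\mathbb R^d$, the quantity $d\,\xi Z^\top BZ\xi'^\top$ is a quadratic form in standard Gaussians. Its mean is $\operatorname{tr}B\,\langle\xi,\xi'\rangle$. Its matrix has spectral norm $\|B\|$ and Frobenius norm at most $\sqrt n\|B\|$. Apply Hanson–Wright with a large multiple of $d$ in place of $s$. A union bound over pairs from a $1/4$-net of size $9^d$ gives spectral deviation at most $C\|B\|\sqrt{nd}$. Divide by $n$.

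*Proof of (1).* If $u=v$ and $\omega=1$, apply Hanson–Wright to $\|z_u\|^2$. If $u\ne v$, condition on $z_u$ and $W$. The expression is then a centered Gaussian of variance $\|z_u\|^2/d$.

It remains to treat $u=v$ and $\omega\ne1$. For DistMult, $W(\omega)$ has independent uniform signs on its diagonal. For ComplEx, its blocks are independent uniform rotations. In both cases Hoeffding's inequality gives $|\operatorname{tr}W(\omega)|/d\le C\varepsilon$, and Hanson–Wright conditional on $W$ gives (1).

For RESCAL, let $a_1\cdots a_k$ be the reduced word for $\omega$. Condition on $Z$, and put

$$\xi_0=z_u/\|z_u\|,\qquad\xi_i=\xi_{i-1}W(a_i).$$

We show by induction on $i$ that the pairwise inner products of $\xi_0,\dots,\xi_i$ are at most $C\varepsilon$ in absolute value, except with probability $Ce^{-s}$.

Condition on $\xi_0,\dots,\xi_{i-1}$. This reveals $W(a_i)$ on the subspace $\mathcal K$ spanned by

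$$\{\xi_{l-1}:l<i,\ a_l=a_i\}\ \cup\ \{\xi_l:l<i,\ a_l=a_i^{-1}\}.$$

By invariance of Haar measure, its restriction to $\mathcal K^\perp$ is a uniformly random isometry onto $(\mathcal KW(a_i))^\perp$.

Since the word is reduced, every spanning vector has index at most $i-2$. The induction hypothesis therefore shows that the projection of $\xi_{i-1}$ onto $\mathcal K$ has norm at most $C\varepsilon$. The remaining component is sent in a uniformly random direction within a subspace of dimension at least $d-k$. The second standard fact bounds its inner products with $\xi_0,\dots,\xi_{i-1}$, which completes the induction. The bound for $\xi_0$ and $\xi_k$ gives (1). ∎

### B.2. Comparing the Two Training Procedures

Define reference parameters

$$\bar X^j=\sum_\omega(\Phi_\omega^j)^\top ZW(\omega),\qquad\bar U_r^j=W(\rho_r^j),$$

and real matrices

$$P_r^j[h,t]=g(\bar f^j(h,r,t))\,\mathbb 1[(h,r,t)\in\widehat{\mathcal E}].$$

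The identity $\Phi^{j+1}=\Phi^jT^j$ gives

$$\bar X^{j+1}=\kappa\bar X^j+\alpha\sum_r\Big((P_r^j)^\top\bar X^j\bar U_r^j+P_r^j\bar X^j(\bar U_r^j)^\top\Big).\tag{4}$$

Let $\mathbf 1$ be the all-ones row vector. Apply Lemma B.1 to the following lists:

- the matrices $I$ and $\Phi_\omega^jP_r^j(\Phi_{\omega'}^j)^\top$;
- the vectors $y(\Phi_\omega^j)^\top$, for $y\in\{\mathbf 1,\ \mathbf 1P_r^j,\ \mathbf 1(P_r^j)^\top\}$.

These lists do not depend on the initialization, and they have bounded size by Lemma A.1. We take $D$ large enough to cover products of three group elements that occur in symbolic training. The rest of the argument is deterministic.

For $Y\in\mathbb R^{n\times d}$, define

$$\|Y\|_\star=\max\Big\{\max_v\|Y[v,:]\|,\ \sqrt{d/n}\,\|Y\|\Big\}.$$

If all absolute row and column sums of $B$ are at most $\eta$, then $\|B\|\le\eta$ and $\|BYU\|_\star\le\eta\|Y\|_\star\|U\|$. We also have

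$$\frac dn\|Y^\top Y'\|\le\|Y\|_\star\|Y'\|_\star.\tag{5}$$

By (1), and (2) with $B=I$, we have $\|Z\|_\star\le C$. Lemma A.1 then gives $\|\bar X^j\|_\star\le C$ and $\|\bar U_r^j\|\le C$.

We prove by induction that

$$\|X^j-\bar X^j\|_\star+\max_r\|U_r^j-\bar U_r^j\|\le C\varepsilon.\tag{6}$$

The left side vanishes at $j=0$. Assume (6) at step $j$, and omit the superscript $j$.

**① Scores.** Expanding the reference score gives

$$\bar x_h\bar U_r\bar x_t^\top=\sum_{u,v}\ \sum_{\omega_1,\omega_2,\omega_3}\Phi_{\omega_1}[u,h]\,\rho_r(\omega_2)\,\Phi_{\omega_3}[v,t]\ z_uW(\omega_1\omega_2\omega_3^{-1})z_v^\top,$$

where $\rho_r(\omega)$ is the coefficient of $\omega$ in $\rho_r$. The weights in this sum have bounded total. By (1), up to an error $C\varepsilon$, only the terms with $u=v$ and $\omega_2=\omega_1^{-1}\omega_3$ remain. Their weights sum to $\langle\rho_r,G[h,t]\rangle$. Together with (6), this yields

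$$|f(h,r,t)-\bar f(h,r,t)|\le C\varepsilon\quad\text{for all }h,r,t.\tag{7}$$

**② Derivatives of the loss.** Regard $J$ as a function of the scores, and put $M_r[h,t]=-\partial J/\partial f(h,r,t)$. Let $\Pi$ be the orthogonal projection onto $\mathcal A$. The actual updates are

$$X^{j+1}=\kappa X+\alpha\sum_r\big(M_r^\top XU_r+M_rXU_r^\top\big),\qquad U_r^{j+1}=\kappa U_r+\beta\,\Pi\Big(\frac dnX^\top M_rX\Big).\tag{8}$$

By (7), all scores lie in a fixed bounded interval. Hence $\ell$, $\ell'$ and $\psi'$ are bounded and Lipschitz on the arguments that occur.

Fix a training triplet $e=(h,r,t)$. By Lemma A.1, $\bar f(h,r,v)=0$ for all but $C$ entities $v$. Since $1/n\le\varepsilon$,

$$\frac1n\sum_v\ell\big(f(e)-f(h,r,v)\big)=\ell(\bar f(e))+O(\varepsilon).$$

The same estimate holds with $\ell'$ in place of $\ell$, and for head corruptions. The summand of $J$ belonging to $e$ therefore contributes to $M_r$ as follows.

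- Through $f(e)$, it adds $g(\bar f(e))+O(\varepsilon)$ at position $(h,t)$.
- Through each corruption whose endpoints are more than $2K$ apart, it adds $-g(\bar f(e))/(2n)+O(\varepsilon/n)$ at the position of that corruption.
- Through each remaining corruption, it adds $O(1/n)$.

Each position receives contributions from at most $2\Delta$ training triplets. Each row and column contains at most $C$ pairs of entities within distance $2K$. Consequently,

$$M_r=P_r-N_r+D_r,\qquad N_r=\frac1{2n}\big(P_r\mathbf 1^\top\mathbf 1+\mathbf 1^\top\mathbf 1P_r\big),$$

where all absolute row and column sums of $D_r$ are at most $C\varepsilon$. Those of $M_r$ are at most $C$.

**③ Contribution of the corruptions.** Each of $N_r$ and $N_r^\top$ is a sum of two matrices $y^\top y'/(2n)$, with $y,y'\in\{\mathbf 1,\mathbf 1P_r,\mathbf 1P_r^\top\}$. These vectors have bounded entries, so (3) gives $\|y'\bar X\|\le C\sqrt n$.

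Thus $y^\top y'\bar X/n$ has row norms at most $C/\sqrt n$ and spectral norm at most $C$. Its $\star$-norm is at most $C\sqrt{d/n}\le C\varepsilon$. Combining this with ② and (6), we obtain

$$\|M_rX-P_r\bar X\|_\star+\|M_r^\top X-P_r^\top\bar X\|_\star\le C\varepsilon.\tag{9}$$

**④ Updates.** Equations (4), (6), (8) and (9) give $\|X^{j+1}-\bar X^{j+1}\|_\star\le C\varepsilon$.

For the relations, (5), (6) and (9) show that $\frac dnX^\top M_rX$ is within $C\varepsilon$, in spectral norm, of

$$\frac dn\bar X^\top P_r\bar X=\sum_{\omega,\omega'}W(\omega)^\top\Big(\frac dnZ^\top\Phi_\omega P_r\Phi_{\omega'}^\top Z\Big)W(\omega').$$

By (2), this matrix is within $C\varepsilon$ of

$$\frac1n\sum_{\omega,\omega'}\operatorname{tr}\big(\Phi_\omega P_r\Phi_{\omega'}^\top\big)\,W(\omega^{-1}\omega')=W\Big(\frac1n\sum_{h,t}P_r[h,t]\,G[h,t]\Big).$$

The last matrix belongs to $\mathcal A$. The projection $\Pi$ does not increase spectral norms: it is the identity for RESCAL, and otherwise it averages over conjugation by the orthogonal matrices in $\mathcal A$. Comparing with Definition 3.2 gives $\|U_r^{j+1}-\bar U_r^{j+1}\|\le C\varepsilon$.

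This proves (6), and hence (7), for every $j\le K$. The norm bounds in the theorem follow from (6). ∎

## Appendix C. Proofs of Theorem 4.2 and Theorem 4.3

### C.1. Proof of Theorem 4.2

Write $A\lesssim B$ if $A\le CB$ coefficient by coefficient, and $A\asymp B$ if this holds in both directions. Since all coefficients are nonnegative, these relations are preserved by sums and by products of boundedly many factors.

Put $\rho_{r^{-1}}^j=(\rho_r^j)^*$. For a word $w=a_1\cdots a_s$, put $\rho_w^j=\rho_{a_1}^j\cdots\rho_{a_s}^j$, so that $\rho_w^0=[w]$. If $\tau$ extracts the coefficient of the identity, then

$$\bar f^K(h,r,t)=\tau\big(G^K[h,t]\,\rho_{r^{-1}}^K\big).\tag{10}$$

Let $H_j[u,v]$ be the sum of $\rho_a^j$ over all arcs $(u,a,v)$. Lemma A.1 gives $T^j\asymp I+H_j$. We also have $\rho_a^i\lesssim\rho_a^j$ for $i\le j\le K$, because $\rho_a^{j+1}\ge\kappa\rho_a^j$. Therefore,

$$(I+H_i)^{2(j-i)}\lesssim G^j\lesssim(I+H_j)^{2j}.\tag{11}$$

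For $s\le2K$, the bounded degree gives $(I+H_i)^s[u,v]\asymp\sum_w\rho_w^i$, where $w$ ranges over the distinct labels of walks from $u$ to $v$ of length at most $s$. Since $\beta>0$, every letter $a$ satisfies

$$\rho_a^{j+1}\asymp\rho_a^j+\frac1n\sum_{\text{arcs }(u,a,v)}G^j[u,v].$$

Substituting (11) and using the definition of support gives, for $i\le j<K$,

$$\sum_{|b|\le2(j-i)}\sigma(a\Leftarrow b)\,\rho_b^i\ \lesssim\ \rho_a^{j+1}\ \lesssim\ \rho_a^j+\sum_{|b|\le2j}\sigma(a\Leftarrow b)\,\rho_b^j.\tag{12}$$

**Statement 1.** Set $q_0=0$ and $q_{j+1}=1+2Kq_j$, so that $q_j\le(2K+1)^j$. We claim that

$$\rho_a^j\lesssim\sum\ (\text{product of the supports used})\cdot[\text{final word}],$$

where the sum is over sequences of at most $q_j$ rewritings that start from $a$ and use bodies of length at most $2K$.

The claim holds at $j=0$. For the induction step, use the upper bound in (12). One rewriting of $a$ as $b$, followed by at most $q_j$ rewritings for each letter of $b$, uses at most $q_{j+1}$ rewritings. Each sequence arises in boundedly many ways, so the claim follows.

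By (10) and (11), $\bar f^K(e)\le C\sum_w\tau(\rho_{wr^{-1}}^K)$, where $w$ ranges over labels of walks from $h$ to $t$ of length at most $2K$. Apply the claim to each letter of $wr^{-1}$. Every term retained by $\tau$ is the value of a proof with at most $(2K+1)q_K\le Q$ rewritings. There are boundedly many terms, which proves the statement.

**Statement 2.** Put $s=\lceil k/2\rceil+1$. Suppose that $w''$ is obtained from $w'$ by one rewriting with support $\sigma$ and body of length at most $k$. Apply the lower bound in (12) to the rewritten letter, and $\rho_a^{i+s}\gtrsim\rho_a^i$ to the other letters. This gives

$$\rho_{w'}^{i+s}\gtrsim\sigma\,\rho_{w''}^i.$$

Take a proof attaining $\mathrm{val}_{k,q}(e)$, with walk label $w$. Iterating the last inequality gives $\tau(\rho_{wr^{-1}}^{qs})\ge c\,\mathrm{val}_{k,q}(e)$, because the final word equals $1$ in $F$. Since $K-qs\ge s$, (11) gives $G^K[h,t]\gtrsim\rho_w^{qs}$. Now apply (10).

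**Statement 3.** Taking $i=0$ in (11) gives $G^K[h,t]\gtrsim[w]$. Taking $i=0$ and $j=K-1$ in (12) gives $\rho_r^K\gtrsim\sigma(r\Leftarrow w)[w]$. Their inner product is therefore at least $c\,\sigma(r\Leftarrow w)$. ∎

### C.2. Proof of Theorem 4.3

Let $\mathcal N$ be the normal subgroup of $F$ generated by the labels of closed walks. Call a word *erasable* if rules of positive support can rewrite it into a word equal to $1$ in $F$.

**Lemma C.1.** *A word $w$ is erasable if and only if $[w]\in\mathcal N$.*

*Proof.* If $a\Leftarrow b$ has positive support, then $ba^{-1}$ labels a closed walk. Rewriting therefore preserves the image of a word in $F/\mathcal N$. This proves the forward implication. For the converse, suppose that $[w]\in\mathcal N$.

*ComplEx and DistMult.* In additive notation, $[w]=\sum_i[c_i]$ for labels $c_i$ of closed walks. Let $\mathcal R'$ be the smallest set of relations that contains those of $w$ and contains all relations of $c_i$ whenever it contains one of them.

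Projecting onto the coordinates outside $\mathcal R'$ shows that the $c_i$ avoiding $\mathcal R'$ sum to zero. Discard them. Order the others so that each shares a relation with $w$ or with an earlier one, and process them in this order.

When $c_i$ is reached, the current word has a letter $a$ whose relation occurs in $c_i$. Choose an arc $(u,a,v)$ belonging to a triplet used by this closed walk. Starting at $u$, traverse the closed walk backward and then follow the arc. This gives a rule $a\Leftarrow c'a$ of positive support with $[c']=-[c_i]$. Applying the rule subtracts $[c_i]$, introduces all relations of $c_i$ and removes no letter. The final word is trivial.

*RESCAL.* Inserting a cancelling pair $aa^{-1}$ into an erasable word leaves it erasable, since the same rewritings can be applied to the original letters. We may therefore assume that $w$ is reduced and nonempty.

Let $\mathcal C$ consist of the nonempty cyclic reductions of labels of closed walks, together with their cyclic shifts and inverses. Suppose that $a\bar b^{-1}\in\mathcal C$. The letter $a$ comes from an arc of a closed walk. Reading that walk from this arc gives a label $ab^{-1}$, where $b$ is obtained from $\bar b$ by inserting cancelling pairs. Thus $a\Leftarrow b$ has positive support.

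Van Kampen's lemma [20, Chapter V.1] applies because $[w]$ lies in the normal closure of $\mathcal C$. It gives a finite, connected and simply connected planar complex, with edges labeled by letters, whose boundary reads $w$ and each of whose faces reads a word of $\mathcal C$. We show by induction on the number of faces that the boundary word of any such complex is erasable.

If there are no faces, the complex is a tree, and its boundary word is trivial in $F$. Otherwise, some edge separates a face from the exterior. Delete this open edge and this face. The result is a complex of the same kind with one face fewer. Its boundary word is obtained by replacing one letter $a$ by a word $\bar b$ with $a\bar b^{-1}\in\mathcal C$.

The new boundary word is erasable by induction. It remains erasable when $\bar b$ is replaced by the corresponding body $b$. That word is one rewriting away from the original boundary word, which is therefore erasable. ∎

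**Lemma C.2.** *The training set entails $(h,r,t)$ if and only if some walk from $h$ to $t$ has a label $w$ with $[wr^{-1}]\in\mathcal N$.*

*Proof.* Suppose that such a walk exists. An assignment as in Definition 3.5 defines a homomorphism on $F$ that kills the label of every closed walk, and hence kills $\mathcal N$. In the target group, $hw=t$ and $w=r$, so $hr=t$.

Conversely, suppose that the triplet is entailed. Then $h$ and $t$ lie in the same component. Otherwise we could work in $\mathbb Z/2$, assigning the nontrivial element to the entities in the component of $t$ and the identity to everything else.

Choose a root in each component. Assign to each relation its image in $F/\mathcal N$, and to each entity the image of the label of a walk from its root. This assignment is well defined and satisfies all training triplets, and $F/\mathcal N$ belongs to the decoder's class. Entailment gives $r=h^{-1}t$, which is the image of the label of any walk from $h$ to $t$. ∎

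By the two lemmas, a triplet is entailed exactly when it has a proof of positive value. Statements 1 and 2 of Theorem 4.2 now give both cases of Theorem 4.3.

For undecidability, the Novikov–Boone theorem [20, Chapter IV.7] provides a finite group presentation for which no algorithm decides whether a given word is trivial. Use its generators as relations, and take its relators to be cyclically reduced. Fix a generator $r$.

Given a word $w$, form the disjoint union of one cycle spelling each relator and one path from $h$ to $t$ spelling $wr$. This graph has $\Delta=2$, and $F/\mathcal N$ is the presented group. By Lemma C.2, the graph entails $(h,r,t)$ exactly when $w$ is trivial in that group. ∎

## Appendix D. Proofs of Theorem 4.5, Corollary 4.6 and Proposition 5.1

### D.1. Proof of Theorem 4.5

Say that a rule $r\Leftarrow w$ with $|w|\le2K-2$ *covers* a held-out triplet $(h,r,t)$ if some walk from $h$ to $t$ has label $w$. The fraction of held-out triplets covered by no rule is $\mathcal L_{\rm far}$.

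**Lemma D.1.** *With probability at least $1-\delta/2$, the following holds for every $s\ge0$. All but a fraction $\mathcal L_{\rm far}+C(s+\varepsilon)$ of the held-out triplets are covered by a rule with support greater than $s$.*

*Proof.* Let $N=|\mathcal E|$, let $m$ be the size of the training set, and put $p=m/N$. First sample each triplet independently with probability $p$.

Fix a rule $r\Leftarrow w$ with $|w|\le2K-2$. For $e\in\mathcal E$, let $I_e$ indicate that $e$ has relation $r$ and that a walk in $\widehat{\mathcal E}\setminus\{e\}$ with label $w$ leads from its head to its tail. Put

$$A=\sum_{e\in\widehat{\mathcal E}}I_e,\qquad B=\sum_{e\in\mathcal E\setminus\widehat{\mathcal E}}I_e.$$

Then $A\le n\,\sigma(r\Leftarrow w)$, and $B$ is the number of held-out triplets that the rule covers. Since $I_e$ is independent of whether $e$ is sampled, the variable

$$pB-(1-p)A=\sum_{e\in\mathcal E}\big(p-\mathbb 1[e\in\widehat{\mathcal E}]\big)I_e$$

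has mean zero. By A.1, changing the membership of one triplet changes at most $C$ summands. The bounded differences inequality [21] shows that this variable exceeds $z$ with probability at most $\exp(-cz^2/N)$.

Now condition on $|\widehat{\mathcal E}|=m$. This event has probability at least $1/(N+1)$, and conditioning on it gives sampling without replacement. There are boundedly many rules, and $N\le\Delta n$. With probability at least $1-\delta/2$, every rule therefore satisfies

$$B\le Cn\,\sigma(r\Leftarrow w)+C\sqrt{n\ln(n/\delta)}.$$

Sum over the rules of support at most $s$. Then divide by the number of held-out triplets, which is at least $p_0n/2$, and use $\sqrt{\ln(n/\delta)/n}\le\varepsilon$. ∎

Apply Theorem 4.1 conditionally on the training set, with failure probability $\delta/2$. We may then assume both the conclusion of Lemma D.1 and the bound $|f^K-\bar f^K|\le C_0\varepsilon$ on all triplets. By statement 3 of Theorem 4.2, a triplet $e$ covered by a rule of support greater than $s$ satisfies

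$$f^K(e)>cs-C_0\varepsilon.\tag{13}$$

**Classification.** Take $s=2\theta/c$. Then (13) gives $f^K(e)>\theta$, and Lemma D.1 gives the bound on $\mathcal L_\theta$.

By Lemma A.1, a triplet whose endpoints are more than $2K$ apart has score at most $C_0\varepsilon\le\theta$. A ball of radius $2K$ contains at most $C$ entities. This proves the statement about corruptions.

**Ranking.** Fix $\Gamma$. Call a rule $a\Leftarrow b$ *invalid* if $a\ne b$ in $\Gamma$. If an invalid rule has $|b|\le2K$, each arc counted in its support starts at an entity counted by $\nu_\Gamma$. Its support is therefore at most $\Delta\nu_\Gamma$. Every rule has support at most $\Delta$.

Suppose that the oracle succeeds on $e=(h,r,t)$, and let $(h,r,v)\notin\mathcal E$. Consider a proof counted in $\mathrm{val}_{2K,Q}(h,r,v)$, with walk label $w$. If it used no invalid rule, then $w=r$ in $\Gamma$, and the oracle would return the false answer $v$. Every such proof therefore uses an invalid rule and has value at most $\Delta^Q\nu_\Gamma$. Statement 1 of Theorem 4.2 gives

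$$f^K(h,r,v)\le C\nu_\Gamma+C_0\varepsilon.$$

Take $s$ to be a sufficiently large constant multiple of $\nu_\Gamma+\varepsilon$. By (13), $e$ outranks all false candidates whenever a rule of support greater than $s$ covers it.

Every triplet on which the oracle succeeds is covered by some rule. By Lemma D.1, the triplets that are covered, but only by rules of support at most $s$, form a fraction at most $C(s+\varepsilon)$. Hence

$$\mathcal L_{\rm rank}(f^K)\le\mathcal L_\Gamma+C(\nu_\Gamma+\varepsilon).$$

Neither the event nor the constants depend on $\Gamma$. ∎

### D.2. Proof of Corollary 4.6

In a $\Gamma$-consistent graph, every walk from $u$ to $v$ has label $u^{-1}v$ in $\Gamma$. Thus $\nu_\Gamma=0$, the oracle returns only true answers, and $\mathcal L_\Gamma=\mathcal L_{\rm far}$. Theorem 4.5 gives the upper bound.

For the lower bound, each component of the training graph has at most $2K-1$ entities. A triplet counted by $\mathcal L_{\rm far}$ therefore joins two different components. Each query has at most one true answer.

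Condition on the training graph and on the learner's internal randomness. Since the names are uniformly random, the conditional law of $\mathcal E$ is invariant under automorphisms of the training graph. Let $\pi(h,r,t)$ be the conditional probability that $(h,r,t)\in\mathcal E$. Let $\mu(v)$ be the number of components isomorphic to the component of $v$.

Suppose that $h$ and $t$ lie in different components. Automorphisms fixing $h$ can send $t$ to at least $\max(1,\mu(t)-1)\ge\mu(t)/2$ different entities. All of them have the same values of $\mu$ and of $\pi(h,r,\cdot)$. Therefore,

$$\pi(h,r,t)\le\sum_v\frac{2\pi(h,r,v)}{\mu(v)}.$$

Apply this to the learner's top answer whenever that answer lies outside the component of $h$, and sum over all queries $(h,r)$. By A.1, $\sum_{h,r}\pi(h,r,v)\le\Delta$. The expected number of correctly ranked triplets that join different components is thus at most $2\Delta\sum_v1/\mu(v)$.

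Each isomorphism type of component contributes at most $2K-1$ to $\sum_v1/\mu(v)$, and there are boundedly many types. Dividing by the number of held-out triplets proves the lower bound. ∎

### D.3. Proof of Proposition 5.1

When $\kappa=1$, we have $\rho_r^{j+1}\ge\rho_r^j\ge r$ and $G^j\ge I$ coefficient by coefficient. For a training triplet $e=(h,r,t)$, expanding $T^jG^jT^j$ gives

$$G^{j+1}[h,t]\ge G^j[h,t]+2\alpha\,g(\bar f^j(e))\,r.$$

Hence $\bar f^{j+1}(e)\ge\bar f^j(e)+2\alpha\,g(\bar f^j(e))$. The score never decreases, and it increases by at least $2\alpha\min_{[0,\gamma]}g$ per step until it reaches $\gamma$. This proves the first statement.

If $\beta=0$, then $\rho_r^j=r$ for all $j$. A positive score for $(h,r,t)$ therefore requires a walk from $h$ to $t$ whose label freely reduces to $r$. When all relations are one-to-one, consecutive arcs labeled $a$ and $a^{-1}$ return to their starting entity. Deleting such pairs leaves the single arc $(h,r,t)$, so this triplet belongs to the training set. ∎
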